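\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\hth}{\widehat{\vec{\theta}}}

\title{Sharp rates for stagewise semiparametric regression\\ with data-dependent dictionaries}
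\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric regression fit can be corrected by a convex combination of functions (words), selected stagewise from a dictionary that is built from the same data.
Matsuno and Naito (2026) bounded the Bregman risk of this estimator by that of the best convex combination, an optimization error, and a remainder $O(n^{-1/2})$, when the words lie in a fixed class with a finite entropy integral.
This paper proves an oracle inequality, again with leading constant one, that adapts to the empirical Kolmogorov widths of the dictionary actually obtained.
In their setting its remainder is always $o(n^{-1/2})$.
Suppose that the class has entropy of order $\delta^{-\alpha}$ and that the response has $\nu$ moments, and put $\beta=\min\{(2-\alpha)/(2+\alpha),(\nu-2)/(\nu+2)\}$.
For $\alpha\nu\neq4$, the remainder is of order $n^{-1/2}(N/\sqrt n)^{\beta}$ for $N\le\sqrt n$ data-dependent words, and $n^{-1/2-a\beta/(1+2a+\beta)}$ for dictionaries of any size whose widths decay as $k^{-a}$.
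These rates are optimal among all estimators that observe the data and the dictionary: up to constants if $\alpha\nu>4$, and up to logarithms otherwise.
No bound based on the surrounding class alone can attain them.
For Gaussian kernel dictionaries we obtain a nearly parametric remainder that depends only logarithmically on the number of candidate variables.
\end{abstract}

\section{Introduction}
Parametric regression models are easy to read, but they are usually misspecified.
One remedy is to keep the parametric fit as a guide and to add a nonparametric correction, see \citet{FWF2009}.
\citet{MN2026} construct this correction by stagewise minimization of an empirical Bregman risk, following \citet{K2007}, \citet{NE2013} and \citet{YN2019}.
At each stage one word is taken from a dictionary and mixed into the current correction.
Their words involve the residuals, the design points and the fitted parameter, so the dictionary is random.

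The main theorem of \citet[Theorem 4.1]{MN2026} handles this randomness by placing the dictionary inside a deterministic class, which we call the ambient class.
It compares the estimator with the best convex combination of the words, with a statistical remainder $O(n^{-1/2})$.
This order is the same for two words as for a million, and it does not improve when the words are nearly linearly dependent.

For deterministic dictionaries much more is known.
\citet{T2003} found the optimal remainder for convex aggregation of $N$ words, which is $N/n$ when $N\le\sqrt n$.
\citet{L2013} proved that empirical risk minimization attains it, see also \citet{B2019}.
In Gaussian regression with fixed design, \citet{Z2013} showed that the Kolmogorov widths of a dictionary determine the minimax risk over its symmetric convex hull, up to a factor $\ln N$.
These results do not apply when the same observations choose both the words and their weights.

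For data-dependent dictionaries, one can localize the empirical process over the convex hull of the ambient class \citep{BKP2002,BBM2005,K2006}.
This hull may be far larger than that of the dictionary.
If the ambient class has entropy of order $\delta^{-\alpha}$, $0<\alpha<2$, the rate computed by \citet{BKP2002} is $n^{-1/2}(\ln n)^{1/2-1/\alpha}$, which gains only a logarithm.
General bounds for data-dependent classes were given by \citet{CEHS2002} and \citet{F2019}; they contain terms of order $n^{-1/2}$.
Optimal aggregation without sample splitting is known for affine estimators \citep{B2018,P2026}, where the form of the dependence on the data is prescribed.

In this paper we allow an arbitrary dependence on the data within the ambient class, and determine what it costs.
Theorem \ref{thm:main} bounds the remainder by two quantities: the widths of the realized dictionary, which are functions of the observed data, and the entropy needed to specify a few words of the ambient class.
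The entropy of the ambient convex hull plays no role.
Theorem \ref{thm:rates} deduces rates that are polynomially faster than both $n^{-1/2}$ and the ambient localized rate, and Theorem \ref{thm:lower} shows that their exponents are optimal.
The estimator is that of \citet{MN2026}, and it needs no knowledge of the widths, the entropy or the moments.

The proof builds on several known devices.
Reduction to sparse combinations goes back to Maurey \citep{P1981} and was used for convex aggregation by \citet{T2003} and \citet{L2013}.
We carry it out by iterated rounding, in the spirit of \citet{BF1981}, \citet{Ba2019} and \citet{RR2022}.
Splitting a hull into a net part and a residual part is an idea of \citet{BKP2002}.
Symmetrization with a negative quadratic term is used as in \citet{LRS2015}, and classes depending on a doubled sample as in \citet{CEHS2002}.
The main additional steps are a bound that is uniform over all pairs of sparse combinations (Lemma \ref{lem:sparse}), and a transfer of empirical widths to unseen design points (inequality \eqref{eq:transfer}).

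Sections \ref{sec:Bregman} and \ref{sec:esti} recall the risk and the estimator.
Section \ref{sec:theo} states the upper and lower bounds, and Section \ref{sec:impl} applies them to kernel dictionaries.
Section \ref{sec:concl} summarizes the results and their limits.
The proofs are collected in the Appendix.

\section{The Bregman risk} \label{sec:Bregman}
Let $\XX=(Z_1,\ldots,Z_n)$, $Z_i=(Y_i,\vec X_i)$, be independent copies of $(Y,\vec X)\in\RR\times\mathbb D$, where $\mathbb D\subset\RR^d$.
Write $P$ for their distribution, $P_n$ for the empirical distribution and $\mu(\vec x)=\E[Y|\vec X=\vec x]$.
For a function $f$ on $\mathbb D$, put
\[
\|f\|^2=\E[f(\vec X)^2],\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(\vec X_i)^2,\qquad \|f\|_\infty=\sup_{\vec x\in\mathbb D}|f(\vec x)|.
\]
The $L_\nu$-norm of $Y$ is $\|Y\|_\nu$, and $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set.

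Let $U$ be strictly convex and differentiable, let $u=U'$, and let $\varphi=U^\ast$ be the convex conjugate, so that $\varphi'=u^{-1}$.
The Bregman divergence is
\[
D_U(\mu,\bar\mu)=P\left[U(\mu)-U(\bar\mu)-u(\bar\mu)(\mu-\bar\mu)\right],
\]
where $U(\mu)$ is assumed integrable.
It is convenient to work on the scale of the link function.
Define
\[
\ell_f(y,\vec x)=\varphi(f(\vec x))-yf(\vec x),\qquad R(f)=P\ell_f,\qquad R_n(f)=P_n\ell_f .
\]
Then $D_U(\mu,u^{-1}(f))=R(f)+P[U(\mu)]$, so differences of divergences are differences of $R$.
Normal, Bernoulli and Poisson regression correspond to $\varphi(z)=z^2/2$, $\ln(1+e^z)$ and $e^z$.

\section{Stagewise semiparametric estimators} \label{sec:esti}
Let $m(\cdot,\vec\theta)$, $\vec\theta\in\Theta\subset\RR^p$, be a parametric model, fix $\gamma\in\{0,1\}$, and put
\[
T(\vec\theta,B)=m(\cdot,\vec\theta)+m(\cdot,\vec\theta)^\gamma B .
\]
The correction by a word $B$ is additive for $\gamma=0$ and multiplicative for $\gamma=1$.
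Fix $\tau\ge2$ and $\varepsilon\ge0$, and let $\pi_k=\tau/(k-1+\tau)$.
The estimator of \citet{MN2026} is obtained as follows.
\begin{enumerate}[label=$\langle$\textit{Step \arabic*}$\rangle$,leftmargin=*,align=left]
\item From $\XX$, compute an estimator $\hth$ and a finite nonempty dictionary $\cD$. Put $\cT=\{T(\hth,B)\mid B\in\cD\}$.
\item Set $f_0=0$. For $k=1,\ldots,I$, choose $g_k\in\cT$ such that $f_k=(1-\pi_k)f_{k-1}+\pi_kg_k$ satisfies
\[
R_n(f_k)\le\min_{g\in\cT}R_n\left((1-\pi_k)f_{k-1}+\pi_kg\right)+\pi_k\varepsilon .
\]
\item Return $\widehat\mu=u^{-1}(f_I)$.
\end{enumerate}
Since $\pi_1=1$, the function $f_I$ belongs to the convex hull $\co(\cT)$.
The tolerance $\pi_k\varepsilon$ is the one used in the proof of Lemma 4.1 of \citet{MN2026}.
As $\cT$ is finite, $\varepsilon=0$ is allowed.

\section{Theoretical results} \label{sec:theo}
We first give a non-asymptotic bound, then the rates that follow from it, and finally the lower bounds.
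All functions of the data, including the suprema that occur, are taken to be measurable.

\subsection{A non-asymptotic error bound}
Let $\XX'=(Z_1',\ldots,Z_n')$ be an independent copy of $\XX$, used only in the analysis.
Our assumptions are the following.
\begin{enumerate}[label=(B\arabic*),leftmargin=*,align=left]
\item \label{B1} $\E[Y^2]<\infty$.
\item \label{B2} For some $\Delta>0$, every $g\in\cT$ satisfies $\|g\|_\infty\le\Delta$, and $\varphi$ is twice continuously differentiable with $\varphi''>0$ on $[-\Delta,\Delta]$.
\item \label{B3} There are an event $\Omega$ and a finite set of functions $\cV$, both determined by $\XX$, and a class $\cG$ of functions bounded by $\Delta$, such that
\[
\cT\subset\co(\cV)\quad\text{and}\quad\cV\subset\cG\qquad\text{on }\Omega .
\]
The class $\cG$ may depend on $(\XX,\XX')$, provided that it is unchanged when any $Z_i$ is exchanged with $Z_i'$.
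For $0<\delta\le\Delta$, it can be covered by $M(\delta)$ balls of radius $\delta$ in the maximum norm over the $2n$ design points.
Here $M(\delta)\ge2$ is a deterministic nonincreasing integer-valued function, and
\[
J(\delta)=\int_0^\delta\sqrt{\ln M(t)}\,dt<\infty .
\]
\end{enumerate}
\begin{Rem}
The basic case is $\cV=\cT$ with a deterministic ambient class $\cG$.
Other choices of $\cV$ are used in Section \ref{sec:impl}.
Dependence of $\cG$ on the doubled sample covers cases where no deterministic class of finite entropy exists.
For example, if $\cT\subset\{g(\cdot|Z_i)\mid i\le n\}$ for an arbitrary bounded function $g$, then \ref{B3} holds with $M\equiv2n$.
\end{Rem}

On $\Omega$, define the empirical Kolmogorov widths
\[
w_k=\min_{\mathcal A}\max_{g\in\cV}\min_{h\in\mathcal A}\|g-h\|_n,\qquad k\ge1,
\]
where $\mathcal A$ ranges over affine spaces of dimension at most $k$.
Outside $\Omega$, put $w_k=0$.
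The widths depend only on the values of the functions at the observed design points.
They satisfy $w_k\le\Delta$, and $w_k=0$ for $k\ge|\cV|$.
The cost of choosing $k$ elements from a $\delta$-net of $\cG$ is measured by
\[
\Gamma_k(\delta)=k'\ln\frac{eM(\delta)}{k'},\qquad k'=\min\{k,M(\delta)\}.
\]
We write $\co_k(\cV)$ for the set of convex combinations of at most $k$ elements of $\cV$.

Two deterministic lemmas prepare the main result.
The first is the usual conditional gradient estimate \citep{DH1978}, compare Lemma 4.1 of \citet{MN2026}.
The second is a version of Maurey's lemma in which the width replaces the radius and one linear functional is kept exactly.
\begin{Lem} \label{lem:opt}
Put $A=\sup_{f\in\co(\cT)}\|\varphi''(f)\|_\infty\cdot\max_{g,g'\in\cT}\|g-g'\|_n^2$. Then
\[
R_n(f_I)-\min_{f\in\co(\cT)}R_n(f)\le\frac{\tau^2A}{2(I+\tau)}+\varepsilon .
\]
\end{Lem}
\begin{Lem} \label{lem:round}
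On $\Omega$, let $f\in\co(\cV)$ and $k\ge1$, and let $\Lambda$ be a linear functional on the span of $\cV$.
There is $f^\circ\in\co_{10k}(\cV)$ such that $\Lambda(f^\circ)=\Lambda(f)$ and $\|f^\circ-f\|_n^2\le2w_k^2/k$.
\end{Lem}

To allow heavy tails, we divide the responses into levels and use a separate resolution on each level.
A \emph{scheme} consists of an integer $L\ge0$, thresholds $1\le t_0<\cdots<t_L$ and radii $\delta_0,\ldots,\delta_L\in(0,\Delta]$, all deterministic.
Put $t_{-1}=0$, $t_{L+1}=\infty$, $\delta_{L+1}=\Delta$ and $s_j=\|Y\II\{t_{j-1}<|Y|\le t_j\}\|_2$.
Define
\begin{equation} \label{eq:Psi}
\Psi_n=\inf_{\text{schemes}}\left\{
\E\left[\min_{k\ge1}\left(\frac{w_k^2}{k}+\frac1n\sum_{j=0}^Lt_j^2\,\Gamma_k(\delta_j)\right)\right]
+\frac1{\sqrt n}\left(J(\delta_0)+\sum_{j=0}^{L+1}s_jJ(\delta_j)\right)\right\}.
\end{equation}

\begin{Thm} \label{thm:main}
Under \ref{B1}--\ref{B3}, for all $n,I\ge1$,
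\begin{align}
\E[D_U(\mu,\widehat\mu)]
&\le\E\left[\min_{f\in\co(\cT)}D_U(\mu,u^{-1}(f))\right]+C\Psi_n+C(1+\E|Y|)\,\PP(\Omega^c)\nonumber\\
&\quad+\frac{\tau^2}{I+\tau}\E[A]+2\varepsilon, \label{eq:main}
\end{align}
where $C$ depends only on $\varphi$ and $\Delta$.
Moreover, let $s\ge1$, and suppose either that $|Y|\le s$, or that $\cG$ is deterministic and $\E[\cosh(tY)|\vec X]\le e^{s^2t^2/2}$ for all real $t$.
Then \eqref{eq:main} also holds with $\Psi_n$ replaced by
\begin{equation} \label{eq:light}
\inf_{0<\delta\le\Delta}\left\{\E\left[\min_{k\ge1}\left(\frac{w_k^2}{k}+\frac{s^2\Gamma_k(\delta)}{n}\right)\right]+\frac{sJ(\delta)}{\sqrt n}\right\}.
\end{equation}
\end{Thm}

The first term of \eqref{eq:main} is the bias term of \citet{MN2026}.
The factor $\E[A]$ is at most their $C_1(n)$, because $|T(\hth,B)-T(\hth,B')|\le|m(\cdot,\hth)|^\gamma(|B|+|B'|)$.
It is also bounded by a constant under \ref{B2}.
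The last two terms of \eqref{eq:main} are controlled by the user, so the comparison concerns the statistical remainder.

\begin{Cor} \label{cor:small}
Assume \ref{B1} and \ref{B2}, and let $P$, $\Delta$ and the model be fixed as $n\to\infty$.
Suppose that $\cD$ lies in a fixed uniformly bounded class $\mathcal B$ whose covering numbers satisfy $\int_0^1\sqrt{\ln N(\delta,\mathcal B,\|\cdot\|_\infty)}\,d\delta<\infty$.
Suppose also that $\vec\theta\mapsto m(\cdot,\vec\theta)$ is bounded and Lipschitz for $\|\cdot\|_\infty$ on $\Theta_c=\{\vec\theta\in\Theta\mid|\vec\theta-\vec\theta^\ast|\le c\}$, and that $\PP(\hth\notin\Theta_c)=o(n^{-1/2})$.
Then \ref{B3} holds with $\Psi_n+\PP(\Omega^c)=o(n^{-1/2})$.
\end{Cor}
\begin{Rem}
This covers the setting of Theorem 4.1 of \citet{MN2026}.
Their proof of the rate $O(n^{-1/2})$ uses a bounded gradient of $m$ on $\Theta_c$ and the estimate $\E|\hth-\vec\theta^\ast|^2=O(1/n)$.
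The latter gives $\PP(\hth\notin\Theta_c)=O(1/n)$.
\end{Rem}

The bound is easiest to read when $\cG$ has at most $M$ elements.
Letting $\delta\to0$ in \eqref{eq:light} gives the remainder
\begin{equation} \label{eq:finite}
\E\left[\min_{1\le k\le M}\left(\frac{w_k^2}{k}+\frac{s^2k\ln(eM/k)}{n}\right)\right].
\end{equation}
For a deterministic dictionary $\cT=\cV=\cG$, the facts $w_k\le\Delta$ and $w_M=0$ already give the optimal convex aggregation rate of \citet{T2003} and \citet{L2013}.

For a random dictionary, \eqref{eq:finite} can be compared with the difficulty of the realized problem.
Theorem 11 of \citet{Z2013} implies the following: in fixed-design Gaussian regression with noise variance $\sigma^2$, the minimax risk for $\|\cdot\|_n^2$ over $\co(\pm\cV)$ is at least a constant times $\max_k\min\{w_k^2/k,k\sigma^2/n\}$.
Take $\sigma^2=s^2\ln(eM)$, and consider the first $k$ with $w_k^2/k\le k\sigma^2/n$.
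We see that the minimum in \eqref{eq:finite} is at most a constant times the sum of this minimax risk and $\sigma^2/n$.
Thus, for every realized dictionary, the cost of having chosen it from the data is at most that of multiplying the noise variance by $\ln(eM)$.

\subsection{Rates of convergence}
Let $0<\alpha<2$, $2<\nu\le\infty$ and $a>0$, and put
\[
\beta=\min\left\{\frac{2-\alpha}{2+\alpha},\frac{\nu-2}{\nu+2}\right\},\qquad
\vartheta=\frac12+\frac{a\beta}{1+2a+\beta},
\]
where $(\nu-2)/(\nu+2)=1$ for $\nu=\infty$.

\begin{Thm} \label{thm:rates}
Assume \ref{B1}--\ref{B3} with $\ln M(\delta)\le A_0\delta^{-\alpha}$ and $\|Y\|_\nu\le A_0$, and let $\alpha\nu\ne4$.
\begin{enumerate}[label=(\roman*)]
\item If $|\cV|\le N$ for an integer $N\le\sqrt n$, then $\Psi_n\le Cn^{-1/2}(N/\sqrt n)^\beta$.
\item If $\E[w_k^2]\le A_0k^{-2a}$ for all $k$, then $\Psi_n\le Cn^{-\vartheta}$, whatever the size of $\cV$.
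\end{enumerate}
Here $C$ depends only on $\alpha,\nu,a,A_0$ and $\Delta$.
If $\alpha\nu=4$, both bounds hold with an additional factor $\ln(en)$.
\end{Thm}

For example, with a bounded response and $\alpha=a=1$, part (ii) gives $n^{-3/5}$.
The bound of \citet{MN2026} is $n^{-1/2}$, and ambient localization gives $(n\ln n)^{-1/2}$.
For bounded $N$, part (i) combines two familiar rates: $n^{-2/(2+\alpha)}$ from \citet{BM1993}, and $n^{-\nu/(\nu+2)}$, which \citet{A2009} obtained for finite classes under a moment condition.
The dependence on $N$ requires more than the usual entropy calculation.
Inserting the entropy bound $N\delta^{-\alpha}$ for $N$-term combinations in the classical theory gives $(N/n)^{2/(2+\alpha)}$ for bounded responses, which exceeds (i) by the factor $N^{\alpha/(2+\alpha)}$.

\subsection{Lower bounds}
We now take $U(z)=z^2/2$, $m\equiv0$ and $\gamma=0$, with $\cT=\cV=\cD$ and $\PP(\Omega)=1$.
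For a given class $\cG$, an \emph{instance} consists of a distribution $P$ with $\|Y\|_\nu\le1$ and a map $\XX\mapsto\cD\subset\cG$ such that $\mu\in\co(\cD)$ always holds.
The bias term of \eqref{eq:main} is then zero.
An \emph{estimator} is any function $\widetilde\mu$ of $(\XX,\cD)$.
It may know $\cG$ and all the exponents, and it need not take values in $\co(\cD)$.
It sees the realized dictionary, but not the map that produced it.
As in the usual formulation of aggregation, the dictionary is chosen adversarially together with $P$.

\begin{Thm} \label{thm:lower}
For each $\alpha\in(0,2)$ there is a class $\cG$ of functions on $[0,2]$, bounded by $1$, independent of $n$ and satisfying $\ln M(\delta)\le C\delta^{-\alpha}$, with the following property.
Fix $\nu\in(2,\infty]$, $a>0$ and $0<b<1/2$.
Put $\chi_n=1$ if $\alpha\nu\ge4$, and $\chi_n=(\ln n)^{-2/\alpha}$ otherwise.
There are $c,A_0>0$ such that, for all large $n$ and every estimator $\widetilde\mu$:
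\begin{enumerate}[label=(\roman*)]
\item for every integer $2\le N\le n^b$, some instance with $|\cD|\le N$ satisfies
\[
\E[D_U(\mu,\widetilde\mu)]\ge c\chi_nn^{-1/2}(N/\sqrt n)^\beta;
\]
\item some instance with $\E[w_k^2]\le A_0k^{-2a}$ for all $k$ satisfies $\E[D_U(\mu,\widetilde\mu)]\ge c\chi_nn^{-\vartheta}$;
\item some instance with $|Y|\le1$ satisfies $\E[D_U(\mu,\widetilde\mu)]\ge cn^{-1/2}(\ln n)^{-2/\alpha}$.
\end{enumerate}
\end{Thm}

Parts (i) and (ii) show that the stagewise estimator, run for sufficiently many iterations, attains the optimal exponents.
In particular, the rate $N/n$ for deterministic dictionaries fails for data-dependent ones, even when $N=2$.
Part (iii) shows that a bound depending only on the ambient class cannot improve the exponent $1/2$.
Information about the realized dictionary is therefore necessary for the gains in Theorem \ref{thm:rates}.

\section{Implementation with kernel dictionaries} \label{sec:impl}
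Let $\mathbb D\subset[-1,1]^d$ and $m(\vec x,\vec\theta)=\theta_0+\sum_{j=1}^d\theta_jx_j$.
The dictionaries $\cD_0$, $\cD_1$ and $\cD_2$ in Section 5 of \citet{MN2026} consist of words of the form
\begin{equation} \label{eq:word}
B(\vec x)=\frac{c_{i,S,H}\,K_H(\vec X_{i,S}-\vec x_S)}{\sum_{j=1}^na_{j,S,H}\,K_H(\vec X_{j,S}-\vec x_S)} .
\end{equation}
Here $\vec x_S$ is the subvector indexed by a set $S$ of at most $r$ coordinates, with $r=d$, $1$ and $2$ for the three dictionaries.
The function $K_H$ is the Gaussian kernel, with bandwidth matrix $H$ in a fixed finite set $\mathbb H$.
The coefficients $c_{i,S,H}\in\RR$ and $a_{j,S,H}\ge0$ depend on the data, and the denominator is not zero.
We use nothing else about them.

Let $\cD$ be any nonempty set of such words with $\|B\|_\infty\le\Delta_2$ and $\|T(\hth,B)\|_\infty\le\Delta_1$, as in \citet{MN2026}.
It may, for instance, result from screening variables on the same data.
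Let $\widehat q$ be the number of pairs $(S,H)$ that occur in $\cD$, and let $\widehat p=1+|\{j\ge1\mid\widehat\theta_j\ne0\}|$.

\begin{prop} \label{prop:kernel}
Suppose that $\varphi$ is twice continuously differentiable with $\varphi''>0$ on $\RR$, and that $\E[e^{|Y|/c_0}]\le2$.
Fix $\Delta_3>0$ and let $\Omega=\{\|\hth\|_1\le\Delta_3\}$.
Then \ref{B1}--\ref{B3} hold, and for $n\ge3$,
\[
\Psi_n\le C\,\frac{(\ln n)^2\left\{\ln d+(\ln n)^{r+1}\right\}}{n}\,
\E\left[\widehat p+\widehat p^{\,\gamma}\,\widehat q\,(\ln n)^r\right].
\]
The constants $\Delta$ and $C$ depend only on $r,\mathbb H,c_0,\Delta_1,\Delta_2$ and $\Delta_3$.
\end{prop}

For fixed $d$, suppose that $\E|\hth-\vec\theta^\ast|^2=O(1/n)$ and take $\Delta_3>\|\vec\theta^\ast\|_1$.
The statistical remainder for all three dictionaries is then $O((\ln n)^{2r+3}/n)$.
For $\cD_1$ and $\cD_2$, the proposition also applies when $d$ is much larger than $n$, for example with an $\ell_1$-constrained LASSO as the parametric fit.
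The bound then pays for the variables actually retained, and only logarithmically for the others.

\section{Concluding remarks} \label{sec:concl}
\begin{itemize}
\item The remainder for a stagewise estimator with a data-dependent dictionary is controlled by the empirical widths of that dictionary and the entropy of single words (Theorem \ref{thm:main}).
This improves the rate of \citet{MN2026} throughout their setting (Corollary \ref{cor:small}).
\item Under polynomial entropy and moment conditions, Theorems \ref{thm:rates} and \ref{thm:lower} identify the optimal exponents.
The selection of the words determines the rate when $\alpha\nu>4$, and the tails of the response determine it when $\alpha\nu<4$.
\item Some questions are left open.
\begin{itemize}
\item A logarithmic gap between the upper and lower bounds remains when $\alpha\nu\le4$.
\item The lower bounds are for squared loss. They do not cover procedures that can rerun the construction of the dictionary on other samples.
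\item We have not improved the bias term or the order $1/I$ of the optimization term. Our bound reaches a remainder $n^{-\vartheta}$ after about $n^{\vartheta}$ iterations.
\end{itemize}
\end{itemize}

\appendix
\section*{Appendix: Proofs}
\stepcounter{section}

The constants $C$ and $c$ may change from line to line.
Since $x\mapsto x\ln(eM/x)$ is increasing and concave on $[0,M]$, we have
\begin{equation} \label{eq:Gamma}
k'\le\Gamma_k(\delta)\le\min\{M(\delta),k\ln(eM(\delta))\},\qquad\Gamma_{10k}(\delta)\le10\,\Gamma_k(\delta).
\end{equation}

\subsection{Proof of Lemma \ref{lem:opt}}
For $f\in\co(\cT)$, put $\eta(f)=R_n(f)-\min_{\co(\cT)}R_n$.
By convexity, there is $g\in\cT$ such that the derivative of $R_n$ at $f$ in the direction $g-f$ is at most $-\eta(f)$.
Taylor's formula then gives $\eta((1-\pi)f+\pi g)\le(1-\pi)\eta(f)+\pi^2A/2$ for $0\le\pi\le1$.
Hence $\eta(f_1)\le A/2+\varepsilon$ and
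\[
\eta(f_{k+1})\le(1-\pi_{k+1})\eta(f_k)+\pi_{k+1}^2A/2+\pi_{k+1}\varepsilon .
\]
The claim holds for $I=1$ because $\tau^2\ge1+\tau$.
It follows for all $I$ by induction, since $\tau\ge2$ implies
\[
\frac{k}{k+\tau}\cdot\frac{\tau^2}{k+\tau}+\frac{\tau^2}{(k+\tau)^2}=\frac{\tau^2(k+1)}{(k+\tau)^2}\le\frac{\tau^2}{k+1+\tau}. \tag*{$\Box$}
\]

\subsection{Proof of Lemma \ref{lem:round}}
Write the elements of $\cV$ as $g_j=\bar g+l_j+e_j$, where the $l_j$ lie in a linear space of dimension at most $k$ and $\|e_j\|_n\le w_k$.
Let $f=\sum_jp_j^0g_j$ for a probability vector $p^0$.
We modify a probability vector $p$ repeatedly, starting from $p=p^0$.
Put
\[
S=\{j\mid0<p_j<1/k\},\qquad e(p)=\sum_j(p_j-p_j^0)e_j,
\]
and let $S_0$ be the initial value of $S$.

Suppose that $|S|\ge2(k+4)$.
Consider the vectors $x\in\RR^S$ satisfying
\[
\sum_jx_jl_j=0,\quad\sum_jx_j=0,\quad\sum_jx_j\Lambda(g_j)=0,\quad\sum_jx_jp_j=0,\quad\Big\langle\sum_jx_je_j,e(p)\Big\rangle_n=0,
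\]
where $\langle\cdot,\cdot\rangle_n$ is the inner product of $\|\cdot\|_n$.
These are at most $k+4$ linear conditions, so the solutions form a space of dimension at least $|S|/2$.
The nonnegative quadratic form $x\mapsto\|\sum_jx_je_j\|_n^2$ has trace at most $|S|w_k^2$ on $\RR^S$.
Hence some solution with $|x|=1$ has $\|\sum_jx_je_j\|_n^2\le2w_k^2$.
Replace $p$ by $p+tx$, with the largest $t>0$ that keeps the coordinates in $S$ within $[0,1/k]$.
At least one index leaves $S$.
By the last two conditions, $\sum_{j\in S_0}p_j^2$ increases by exactly $t^2$, while $\|e(p)\|_n^2$ increases by at most $2w_k^2t^2$.

After finitely many steps, $|S|\le2k+7$.
At most $k$ weights are at least $1/k$, so $f^\circ=\sum_jp_jg_j$ has at most $3k+7\le10k$ nonzero weights.
The first three conditions give $f^\circ-f=e(p)$ and $\Lambda(f^\circ)=\Lambda(f)$.
Finally, $p_j\le1/k$ for $j\in S_0$, and therefore
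\[
\|e(p)\|_n^2\le2w_k^2\sum_{j\in S_0}p_j^2\le\frac{2w_k^2}{k}. \tag*{$\Box$}
\]

\subsection{A lemma for Theorem \ref{thm:main} and its proof}
In this subsection, products and functions of vectors are taken coordinatewise.
Let $\zeta$ be a random vector in $\RR^{2n}$ with
\begin{equation} \label{eq:subg}
\E[e^{\langle\zeta,v\rangle}]\le e^{|v|^2},\qquad v\in\RR^{2n}.
\end{equation}
For a pseudometric space $(\mathcal S,\varrho)$, Talagrand's functional is
\[
\gamma_2(\mathcal S,\varrho)=\inf\sup_{v\in\mathcal S}\sum_{l\ge0}2^{l/2}\,\mathrm{diam}\,\mathcal A_l(v).
\]
The infimum is over refining partitions with $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$, and $\mathcal A_l(v)$ is the cell containing $v$.
For bounded $\mathcal S\subset\RR^{2n}$, let $\mathrm{gw}(\mathcal S)=\E[\sup_{v\in\mathcal S}\langle G,v\rangle]$, where $G$ is standard Gaussian.
We use the following standard facts, in which the constants are absolute; see Chapter 2 of \citet{T2014}, and Theorem 3.2 of \citet{D2015} for (F3).
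\begin{enumerate}[label=(F\arabic*),leftmargin=*,align=left]
\item $\gamma_2(\mathcal S,\varrho)\le C\int_0^\infty\sqrt{\ln N(t,\mathcal S,\varrho)}\,dt$.
In particular, $\gamma_2\le C\rho\sqrt k$ for a subset of a ball of radius $\rho$ in a $k$-dimensional normed space.
Intersecting partitions gives $\gamma_2(\mathcal S,\varrho_1+\varrho_2)\le C\{\gamma_2(\mathcal S,\varrho_1)+\gamma_2(\mathcal S,\varrho_2)\}$.
\item $c\,\mathrm{gw}(\mathcal S)\le\gamma_2(\mathcal S,|\cdot|)\le C\,\mathrm{gw}(\mathcal S)$ (the majorizing measure theorem), and $\ln N(t,\mathcal S,|\cdot|)\le C\,\mathrm{gw}(\mathcal S)^2/t^2$ (Sudakov's inequality).
\item Under \eqref{eq:subg}, $\E[\sup_{v,v'\in\mathcal S}\langle\zeta,v-v'\rangle]\le C\gamma_2(\mathcal S,|\cdot|)$.
For $x\ge1$, with probability at least $1-e^{-x}$,
\[
\sup_{v\in\mathcal S}|\langle\zeta,v\rangle|\le C\Big\{\gamma_2(\mathcal S,|\cdot|)+\sqrt x\sup_{v\in\mathcal S}|v|\Big\}.
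\]
\end{enumerate}

\begin{Lem} \label{lem:sparse}
Let $\cG\subset[-\Delta,\Delta]^{2n}$ be a deterministic set that can be covered by $M(t)$ balls of radius $t$ in the maximum norm, for each $0<t\le\Delta$.
Let $\Phi\colon[-2\Delta,2\Delta]^2\to\RR$ have a Lipschitz gradient and vanish on the diagonal.
Fix $y\in\RR^{2n}$, $\lambda>0$ and $\delta\in(0,\Delta]$.
Under \eqref{eq:subg}, there is a random variable $\Xi\ge0$ with $\E[\Xi]\le1$ such that, for all $k\ge1$ and all $f,f'\in\co_k(\cG)$,
\begin{equation} \label{eq:sparse}
|\langle\zeta,y\Phi(f,f')\rangle|\le\lambda|y(f-f')|^2+C\left\{\frac{\Gamma_k(\delta)+\Xi}{\lambda}+|y|J(\delta)\right\}.
\end{equation}
The constant $C$ depends only on $\Delta$ and $\Phi$.
\end{Lem}
\begin{proof}
\emph{Decomposition.}
Choose a list of $M=M(\delta)$ centers in $[-\Delta,\Delta]^{2n}$ that covers $\cG$ at radius $\delta$.
Let $\Pi g$ be a center within distance $\delta$ of $g$, and put
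\[
\cK=\co\{g-\Pi g\mid g\in\cG\}\subset[-\delta,\delta]^{2n},\qquad\omega=|y|J(\delta).
\]
For $t\le\delta$, the set $\{g-\Pi g\}$ is covered by $M(t)M(\delta)\le M(t)^2$ balls of radius $t$.
We have $|yv|\le|y|\|v\|_\infty$, and taking the convex hull does not change $\mathrm{gw}$.
Thus (F1) and (F2) give
\begin{equation} \label{eq:K}
\mathrm{gw}(y\cK)+\gamma_2(y\cK,|\cdot|)\le C\omega .
\end{equation}
Define $\rho_0>0$ by $\rho_0^2=\omega/\lambda+1/\lambda^2$.
By Sudakov's inequality, $\cK$ has a $\rho_0$-net $\cK_0\subset\cK$ for the seminorm $v\mapsto|yv|$, with $2\ln|\cK_0|\le C_1\lambda\omega$.

Let $k'=\min\{k,M\}$.
Any $f,f'\in\co_k(\cG)$ can now be written as
\[
f=v+e+z,\qquad f'=v'+e'+z' .
\]
Here $v\in\co(F)$ and $v'\in\co(F')$ for two sublists $F,F'$ of $k'$ centers, $e,e'\in\cK_0$, the vectors $e+z$ and $e'+z'$ lie in $\cK$, and $|yz|,|yz'|\le\rho_0$.
Call $(F,F',e,e')$ the label.
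For given $k'$, there are at most $\exp\{2\Gamma_{k'}(\delta)+C_1\lambda\omega\}$ labels.

\emph{One label.}
Fix a label and $\rho\ge\rho_0$.
Let $\mathcal S$ be the set of all $(v,v',z,z')$ as above with $|y(f-f')|\le\rho$.
The vector $h=y(v+e-v'-e')$ satisfies $|h|\le3\rho$ and lies in a fixed linear space of dimension at most $2k'+1$.
Since $\Phi$ vanishes on the diagonal, $\Phi(s,t)=\psi(s,t)(s-t)$, where $\psi(s,t)=\int_0^1\partial_1\Phi(t+x(s-t),t)\,dx$ is bounded and Lipschitz.
Therefore $|y\Phi(f,f')|\le C\rho$ on $\mathcal S$, and
\[
y\Phi(f,f')=\psi(v+e,v'+e')\,h+yQ,
\]
where
\[
Q=\Phi(f,f')-\Phi(v+e,v'+e')=\int_0^1\nabla\Phi(v+e+xz,v'+e'+xz')\cdot(z,z')\,dx .
\]
In coordinate $i$, the first expression shows that $Q_i$ is $C$-Lipschitz in $(z_i,z_i')$.
The second shows that it is $C(|z_i|+|z_i'|)$-Lipschitz in $(v_i,v_i')$.
For two points of $\mathcal S$, the second marked by tildes, it follows that
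\begin{align*}
|y\Phi(f,f')-y\Phi(\tilde f,\tilde f')|\le C\big\{&|h-\tilde h|+\rho\|v-\tilde v\|_\infty+\rho\|v'-\tilde v'\|_\infty\\
&+|y(z-\tilde z)|+|y(z'-\tilde z')|\big\}.
\end{align*}
By (F1), each of the first three pseudometrics on the right has $\gamma_2\le C\rho\sqrt{k'}$.
By \eqref{eq:K}, each of the last two has $\gamma_2\le C\omega$.
Hence (F1) and (F3) show that, for $x\ge k'$, with probability at least $1-e^{-x}$,
\begin{equation} \label{eq:label}
\sup_{\mathcal S}|\langle\zeta,y\Phi(f,f')\rangle|\le C(\omega+\rho\sqrt x).
\end{equation}

\emph{All labels.}
Let $x_0\ge0$.
Apply \eqref{eq:label} for every $k'\le M$, every label and every integer $l\ge0$, with
\[
\rho=\rho_l=2^l\rho_0,\qquad x=3\Gamma_{k'}(\delta)+C_1\lambda\omega+l+x_0 .
\]
By \eqref{eq:Gamma}, the probability that one of these bounds fails is at most
\[
e^{-x_0}\sum_{k'\ge1}e^{-k'}\sum_{l\ge0}e^{-l}\le e^{-x_0}.
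\]
Suppose that none fails.
Given $f,f'\in\co_k(\cG)$, take the least $l$ with $|y(f-f')|\le\rho_l$, so that $\rho_l^2\le\rho_0^2+4|y(f-f')|^2$.
We have $C\rho_l\sqrt x\le\lambda\rho_l^2/16+C'x/\lambda$.
Since $\rho_l\ge2^l/\lambda$, we also have $C'l/\lambda\le\lambda\rho_l^2/16+C''/\lambda$.
Consequently,
\[
|\langle\zeta,y\Phi(f,f')\rangle|\le\frac{\lambda\rho_l^2}{8}+C\left\{\frac{\Gamma_k(\delta)+x_0}{\lambda}+\omega\right\}.
\]
As $\lambda\rho_0^2=\omega+1/\lambda$, this is \eqref{eq:sparse} with $x_0$ in place of $\Xi$.
Let $\Xi$ be the least nonnegative number for which \eqref{eq:sparse} holds for all $k,f,f'$.
Then $\PP(\Xi>x_0)\le e^{-x_0}$, and so $\E[\Xi]\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Fix a scheme, and let $\kappa=\min_{[-\Delta,\Delta]}\varphi''>0$.
Let $P_n'$, $\|\cdot\|_{n'}$ and $\langle\cdot,\cdot\rangle_{n'}$ refer to $\XX'$, and put
\[
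\cE_n=P_n'-P_n,\qquad\|f\|_\ast^2=\|f\|_n^2+\|f\|_{n'}^2 .
\]

\emph{Reduction to the doubled sample.}
Let $f^\ast$ minimize $R$ over $\co(\cT)$, and put $\eta=R_n(f_I)-\min_{\co(\cT)}R_n$.
The first-order condition at $f^\ast$ gives $R(f_I)-R(f^\ast)\ge(\kappa/2)\|f_I-f^\ast\|^2$.
Also $R_n(f_I)-R_n(f^\ast)\le\eta$.
Hence
\[
R(f_I)-R(f^\ast)\le2(P-P_n)(\ell_{f_I}-\ell_{f^\ast})-\frac\kappa2\|f_I-f^\ast\|^2+2\eta .
\]
The left-hand side is always at most $C(1+\E|Y|)$.
Since $f_I$, $f^\ast$ and $\Omega$ are determined by $\XX$, we obtain
\begin{align}
\E[R(f_I)-R(f^\ast)]&\le\E\left[\II_\Omega\left\{2\cE_n(\ell_{f_I}-\ell_{f^\ast})-\frac\kappa2\|f_I-f^\ast\|_{n'}^2\right\}\right]\nonumber\\
&\quad+2\E[\eta]+C(1+\E|Y|)\PP(\Omega^c). \label{eq:basic}
\end{align}
Lemma \ref{lem:opt} bounds $2\E[\eta]$ by the last two terms of \eqref{eq:main}.
It remains to bound the first term of \eqref{eq:basic}.

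\emph{Sparse combinations.}
Generate the two samples from $2n$ independent observations $Z_i^+,Z_i^-$ and independent Rademacher signs $\sigma_i$, by setting $Z_i'=Z_i^{\sigma_i}$ and $Z_i=Z_i^{-\sigma_i}$.
By \ref{B3}, $\cG$ does not depend on the signs.
Identify each function with its vector of values at the points $Z_i^\pm$.
Then $\|f\|_\ast^2=|f|^2/n$ and $\cE_n(F)=\langle\zeta,F\rangle/n$, where $\zeta_i^\pm=\pm\sigma_i$.
Given the $Z_i^\pm$, the vector $\zeta$ satisfies \eqref{eq:subg}, because $\cosh(s-t)\le e^{s^2+t^2}$.

Put $\lambda_0=\kappa/48$.
Let $y_j$ be the vector of values of $Y\II\{t_{j-1}<|Y|\le t_j\}$, so that $\E|y_j|\le\sqrt{2n}\,s_j$.
Conditionally on the $Z_i^\pm$, apply Lemma \ref{lem:sparse} with each of the following choices:
\begin{enumerate}[label=(\alph*)]
\item $\Phi(s,t)=(s-t)^2$, $y=(1,\ldots,1)$, $\lambda=1/3$ and $\delta=\delta_0$;
\item $\Phi(s,t)=\varphi(s)-\varphi(t)$, $y=(1,\ldots,1)$, $\lambda=\lambda_0$ and $\delta=\delta_0$, where $\varphi$ is continued outside $[-\Delta,\Delta]$ by its tangent lines;
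\item $\Phi(s,t)=s-t$, $y=y_j$, $\lambda=\lambda_0/t_j^2$ and $\delta=\delta_j$, for $j=0,\ldots,L$.
\end{enumerate}
The vectors $y_j$ have disjoint supports, so the quadratic terms in (c) add up to at most $\lambda_0|f-f'|^2$.
For the top level, all $f,f'\in\co(\cG)$ satisfy
\[
|\langle\zeta,y_{L+1}(f-f')\rangle|\le\sup_{g,g'\in\cG}\langle\zeta,y_{L+1}(g-g')\rangle .
\]
By (F1) and (F3), the conditional expectation of the right-hand side is at most $C|y_{L+1}|J(\Delta)$.

We divide these bounds by $n$, add them and use \eqref{eq:Gamma}.
Put $H_k=n^{-1}\sum_{j=0}^Lt_j^2\Gamma_k(\delta_j)$.
We find a random variable $W\ge0$, not depending on $k$, with
\begin{equation} \label{eq:W}
\E[W]\le C\left\{\frac1n\sum_{j=0}^Lt_j^2+\frac1{\sqrt n}\Big(J(\delta_0)+\sum_{j=0}^{L+1}s_jJ(\delta_j)\Big)\right\},
\end{equation}
such that, for all $k\ge1$ and all $f,f'\in\co_{10k}(\cG)$,
\begin{align}
\left|\|f-f'\|_{n'}^2-\|f-f'\|_n^2\right|&\le\tfrac13\|f-f'\|_\ast^2+C(H_k+W), \label{eq:norms}\\
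|\cE_n(\ell_f-\ell_{f'})|&\le2\lambda_0\|f-f'\|_\ast^2+C(H_k+W). \label{eq:loss}
\end{align}
By \eqref{eq:norms}, each of $\|f-f'\|_n^2$ and $\|f-f'\|_{n'}^2$ is at most twice the other plus $C(H_k+W)$.

The rest of the argument is deterministic.
Work on $\Omega$, fix any $k\ge1$, and put
\[
b_k=w_k^2/k+H_k+W .
\]

\emph{Transfer to the second sample.}
We claim that
\begin{equation} \label{eq:transfer}
\|f-g\|_{n'}^2\le C\left(\|f-g\|_n^2+b_k\right)\qquad\text{for all }f,g\in\co(\cV).
\end{equation}
Let $h=f-g$.
Apply Lemma \ref{lem:round} to both $f$ and $g$ with $\Lambda=\langle h,\cdot\rangle_{n'}$, and put $h^\circ=f^\circ-g^\circ$.
Then $\langle h,h^\circ\rangle_{n'}=\|h\|_{n'}^2$, so the Cauchy--Schwarz inequality gives $\|h\|_{n'}\le\|h^\circ\|_{n'}$.
By \eqref{eq:norms}, $\|h^\circ\|_{n'}^2\le2\|h^\circ\|_n^2+Cb_k$.
Lemma \ref{lem:round} gives $\|h^\circ\|_n^2\le2\|h\|_n^2+16w_k^2/k$.
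This proves \eqref{eq:transfer}.

\emph{Removal of the sparsity restriction.}
For each $f\in\{f_I,f^\ast\}$, apply Lemma \ref{lem:round} again, now with
\[
\Lambda(g)=\cE_n\big((\varphi'(f)-Y)g\big),
\]
and call the result $f^\circ$.
Both $f$ and $f^\circ$ lie in $\co(\cV)$, so \eqref{eq:transfer} gives $\|f^\circ-f\|_\ast^2\le Cb_k$.
By Taylor's formula, $\ell_{f^\circ}-\ell_f$ differs from $(\varphi'(f)-Y)(f^\circ-f)$ by at most $C(f^\circ-f)^2$.
The linear term is annihilated by $\cE_n$, by the choice of $\Lambda$.
Therefore
\begin{equation} \label{eq:taylor}
|\cE_n(\ell_{f^\circ}-\ell_f)|\le C\|f^\circ-f\|_\ast^2\le Cb_k .
\end{equation}
Moreover, \eqref{eq:norms} yields
\[
\|f_I^\circ-(f^\ast)^\circ\|_\ast^2\le3\|f_I^\circ-(f^\ast)^\circ\|_{n'}^2+Cb_k\le6\|f_I-f^\ast\|_{n'}^2+Cb_k .
\]
Combining this with \eqref{eq:loss} and \eqref{eq:taylor}, we get
\[
2\cE_n(\ell_{f_I}-\ell_{f^\ast})\le24\lambda_0\|f_I-f^\ast\|_{n'}^2+Cb_k=\frac\kappa2\|f_I-f^\ast\|_{n'}^2+Cb_k .
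\]
This holds for all $k$ simultaneously.
The first term of \eqref{eq:basic} is thus at most $C\,\E[\min_kb_k]$.
The first term in \eqref{eq:W} is absorbed, since $n^{-1}\sum_jt_j^2\le H_k$ for every $k$.
Taking the infimum over schemes proves \eqref{eq:main}.

\emph{Proof of \eqref{eq:light}.}
If $|Y|\le s$, take $L=0$, $t_0=s$ and $\delta_0=\delta$.
In the other case, let $\tilde\zeta_i^\pm=\pm\sigma_iY_i^\pm/(\sqrt2s)$, and condition only on the design points $\vec X_i^\pm$.
Convexity of $\cosh$ gives
\[
\E\left[e^{\langle\tilde\zeta,v\rangle}\,\middle|\,(\vec X_i^\pm)_i\right]\le\prod_{i=1}^n\frac{e^{(v_i^+)^2}+e^{(v_i^-)^2}}{2}\le e^{|v|^2}.
\]
As $\cG$ is deterministic, Lemma \ref{lem:sparse} applies to $\tilde\zeta$ with $\Phi(z,z')=z-z'$, $y=(1,\ldots,1)$ and $\lambda=\lambda_0/(\sqrt2s)$.
Use this application in place of (c) and the top level, and take $\delta_0=\delta$ in (a) and (b).
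Then \eqref{eq:norms} and \eqref{eq:loss} hold with $H_k=s^2\Gamma_k(\delta)/n$ and $\E[W]\le C\{s^2/n+sJ(\delta)/\sqrt n\}$.
The remaining steps are unchanged. \qed

\subsection{Proof of Corollary \ref{cor:small}}
Take $\Omega=\{\hth\in\Theta_c\}$ and $\cV=\cT$.
Let $\cG$ consist of those $T(\vec\theta,B)$, $\vec\theta\in\Theta_c$, $B\in\mathcal B$, that are bounded by $\Delta$.
The map $T$ is Lipschitz on $\Theta_c\times\mathcal B$.
We may therefore take $M(\delta)\le(C/\delta)^pN(\delta/C,\mathcal B,\|\cdot\|_\infty)$, independently of $n$, and $J(\Delta)$ is finite.
Use the scheme $L=0$, $t_0=t$, $\delta_0=\delta$, and choose $k=|\cV|$ in \eqref{eq:Psi}.
By \eqref{eq:Gamma},
\[
\sqrt n\,\Psi_n\le\frac{t^2M(\delta)}{\sqrt n}+(1+\|Y\|_2)J(\delta)+\|Y\II\{|Y|>t\}\|_2\,J(\Delta).
\]
Let $n\to\infty$, and then let $\delta\to0$ and $t\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:rates}}
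Fix an integer $1\le k\le\sqrt n$ and put $x=k/\sqrt n$.
We show that
\begin{equation} \label{eq:fixedk}
\Psi_n\le\frac{\E[w_k^2]}{k}+Cn^{-1/2}x^\beta,
\end{equation}
with an additional factor $\ln(en)$ in the last term when $\alpha\nu=4$.
The entropy condition gives $\Gamma_k(\delta)\le Ck\delta^{-\alpha}$ and $J(\delta)\le C\delta^{1-\alpha/2}$.
If $\nu=\infty$, the scheme $L=0$, $t_0=\max\{1,A_0\}$, $\delta_0=\Delta x^{2/(2+\alpha)}$ proves \eqref{eq:fixedk}.

Let $\nu<\infty$.
Take $L$ to be the largest integer with $2^{L(1+\nu/2)}x\le1$, and put
\[
t_j=2^j,\qquad\delta_j=\Delta\big(t_j^{1+\nu/2}x\big)^{2/(2+\alpha)},\qquad j=0,\ldots,L .
\]
The moment condition gives $s_j\le Ct_j^{1-\nu/2}$ for $j\le L$, and
\[
s_{L+1}\le Ct_L^{1-\nu/2}\le Cx^{(\nu-2)/(\nu+2)} .
\]
After multiplication by $\sqrt n$, the contribution of level $j\le L$ to \eqref{eq:Psi} is at most
\[
C\left(t_j^2x\delta_j^{-\alpha}+t_j^{1-\nu/2}\delta_j^{1-\alpha/2}\right)
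\le Ct_j^{1-\nu/2}\big(t_j^{1+\nu/2}x\big)^{\frac{2-\alpha}{2+\alpha}}
=Cx^{\frac{2-\alpha}{2+\alpha}}\,t_j^{\frac{4-\alpha\nu}{2+\alpha}} .
\]
The separate term $J(\delta_0)$ obeys the bound for $j=0$.
These bounds form a geometric sequence in $j$.
Its first term is $Cx^{(2-\alpha)/(2+\alpha)}$, and its last term is at most $Ct_L^{1-\nu/2}\le Cx^{(\nu-2)/(\nu+2)}$.
If $\alpha\nu\ne4$, the sum is therefore at most $Cx^\beta$.
If $\alpha\nu=4$, there are $L+1\le C\ln(en)$ equal terms.
This proves \eqref{eq:fixedk}.

For (i), take $k=N$, so that $w_k=0$.
For (ii), take $k=\lfloor k_n\rfloor$, where
\begin{equation} \label{eq:kn}
k_n=n^{\frac{1+\beta}{2(1+2a+\beta)}},\qquad k_n^{-1-2a}=n^{-1/2}(k_n/\sqrt n)^\beta=n^{-\vartheta}.
\end{equation}
Both terms of \eqref{eq:fixedk} are then at most $Cn^{-\vartheta}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\phi_1,\phi_2,\ldots$ be the Rademacher functions on $[0,1]$, extended by zero to $(1,2]$.
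They are bounded by $1$ and orthonormal in $L_2[0,1]$.
Put
\[
\cG=\left\{\delta\phi_j\;\middle|\;\delta\in\{1,\tfrac12,\tfrac14,\ldots\},\ 1\le j\le\exp(\delta^{-\alpha})\right\}.
\]
The zero function and the elements of amplitude greater than $\delta$ form a $\delta$-net.
Its size is at most $1+\{1+\log_2(1/\delta)\}\exp(\delta^{-\alpha})$, so we may take $\ln M(\delta)\le C\delta^{-\alpha}$.

The next lemma adds one step to the usual Fano argument for sparse convex combinations, for which see \citet{T2003} and \citet{WPGY2014}.
The true words are placed in the dictionary together with words drawn from their posterior distribution.

\begin{Lem} \label{lem:fano}
Let $k\ge1$ and $q\ge4$ be integers, and let $\delta\in\{1,\frac12,\frac14,\ldots\}$, $\omega\in(0,1]$ and $t\ge1$ satisfy
\begin{equation} \label{eq:fano}
kq\le\exp(\delta^{-\alpha}),\qquad\frac{n\omega\delta^2}{kt^2}\le\frac k4\ln q .
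\end{equation}
For every estimator $\widetilde\mu$, there are a distribution $P$ and a map $\XX\mapsto\cD\subset\cG$ such that
\[
\E[D_U(\mu,\widetilde\mu)]\ge\frac{\omega\delta^2}{16k}.
\]
They satisfy $\mu\in\co(\cD)$, $|\cD|\le2k$ and $\E[w_l^2]\le\omega\delta^2$ for all $l$.
Moreover, $|Y|$ equals $t$ with probability $\omega$ and $0$ otherwise.
\end{Lem}
\begin{proof}
Let $X$ have density $\omega$ on $[0,1]$ and $1-\omega$ on $(1,2]$.
For $v\in\{1,\ldots,q\}^k$, put
\[
\cD_v=\{\delta\phi_{(l-1)q+v_l}\mid l=1,\ldots,k\}\subset\cG,\qquad\mu_v=\frac1k\sum_{g\in\cD_v}g .
\]
Under $P_v$, let $Y=0$ if $X>1$, and otherwise let $Y=\pm t$ with probabilities $\{1\pm\mu_v(X)/t\}/2$.
Define $P_0$ in the same way with mean zero.
Orthonormality gives
\[
\|\mu_v\|^2=\frac{\omega\delta^2}{k},\qquad\|\mu_v-\mu_{v'}\|^2=\frac{2\omega\delta^2}{k^2}\sum_{l=1}^k\II\{v_l\ne v_l'\}.
\]

Draw $V$ uniformly, and draw $\XX$ from $P_V^n$.
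Then draw $V'$ from the posterior distribution of $V$ given $\XX$, conditionally independently of $V$.
The Kullback--Leibler divergence of $P_v$ from $P_0$ is at most the $\chi^2$-divergence, which equals $\|\mu_v\|^2/t^2$.
The coordinates of $V$ are independent, so the mutual informations satisfy
\[
\sum_{l=1}^k\mathrm{I}(V_l;\XX)\le\mathrm{I}(V;\XX)\le\frac{n\omega\delta^2}{kt^2}\le\frac k4\ln q .
\]
Fano's inequality gives $\PP(V_l'=V_l)\le\{\mathrm{I}(V_l;\XX)+\ln2\}/\ln q$.
Since $q\ge4$, it follows that $\sum_l\PP(V_l'\ne V_l)\ge k/4$.

Set $\cD=\cD_V\cup\cD_{V'}$.
The triples $(\XX,V,V')$ and $(\XX,V',V)$ have the same distribution, and $\widetilde\mu=\widetilde\mu(\XX,\cD)$ is unchanged by the exchange.
Hence
\[
\E\|\widetilde\mu-\mu_V\|^2=\frac12\E\left[\|\widetilde\mu-\mu_V\|^2+\|\widetilde\mu-\mu_{V'}\|^2\right]\ge\frac14\E\|\mu_V-\mu_{V'}\|^2\ge\frac{\omega\delta^2}{8k}.
\]
We can write $V'$ as a function of $\XX$ and a uniform variable independent of $(V,\XX)$.
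Fix values of $V$ and of this variable for which the conditional risk is at least its average.
This gives a single distribution and a deterministic map with the stated risk, because $D_U(\mu,\widetilde\mu)=\|\widetilde\mu-\mu\|^2/2$.
Finally, every word satisfies $\|g\|_n^2\le\delta^2P_n(X\le1)$, which gives $\E[w_l^2]\le\omega\delta^2$.
\end{proof}

Let $1\le k\le n^{b}$ with $b<1/2$, and put $x=k/\sqrt n$.
We choose the remaining parameters in one of two ways.

If $\alpha\nu\ge4$, take $\omega=t=1$.
Let $\delta$ be the largest power of $1/2$ with $\delta^{2+\alpha}\le x^2/8$, and put $q=\lfloor\exp(\delta^{-\alpha})/k\rfloor$.
Since $\delta^{-\alpha}$ is at least a fixed positive power of $n$, we have $q\ge4$ and $\ln q\ge\delta^{-\alpha}/2$ for large $n$.
Thus \eqref{eq:fano} holds, and $\omega\delta^2/k$ is of exact order $n^{-1/2}x^{(2-\alpha)/(2+\alpha)}$.

If $\alpha\nu<4$, take $q=4$, $t=(2/x)^{2/(\nu+2)}$ and $\omega=t^{-\nu}$.
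Let $\delta$ be the largest power of $1/2$ with $\delta^{-\alpha}\ge\ln(4k)$.
Then $n\omega\delta^2/(kt^2)=k\delta^2/4$, so \eqref{eq:fano} holds.
Now $\omega\delta^2/k$ is of exact order $\{\ln(4k)\}^{-2/\alpha}n^{-1/2}x^{(\nu-2)/(\nu+2)}$.

In both cases $\|Y\|_\nu=1$ and
\begin{equation} \label{eq:two}
c\chi_nn^{-1/2}x^\beta\le\frac{\omega\delta^2}{k}\le Cn^{-1/2}x^\beta .
\end{equation}
Part (i) follows from Lemma \ref{lem:fano} with $k=\lfloor N/2\rfloor$.

For (ii), take $k=\lfloor k_n\rfloor$ from \eqref{eq:kn}.
The exponent of $n$ in $k_n$ is less than $1/2$, so the construction applies, and the risk is at least $c\chi_nn^{-\vartheta}$.
By \eqref{eq:kn} and \eqref{eq:two}, $\omega\delta^2\le Ck^{-2a}$.
Hence $\E[w_l^2]\le A_0l^{-2a}$ for $l<2k$, while $w_l=0$ for $l\ge2k$.

For (iii), take $\omega=t=1$, $q=4$ and $k=\lceil2\sqrt n\rceil$, and let $\delta$ be the largest power of $1/2$ with $\delta^{-\alpha}\ge\ln(4k)$.
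Then \eqref{eq:fano} holds, and $\delta^2/k\ge cn^{-1/2}(\ln n)^{-2/\alpha}$. \qed

\subsection{Proof of Proposition \ref{prop:kernel}}
\emph{The words.}
Fix $(S,H)$ and write $z=\vec x_S$.
There is $C_0$, depending only on $r$ and $\mathbb H$, such that $|v^\top H^{-1}z|\le C_0$ for all $v,z\in[-1,1]^{|S|}$.
Let $\mathcal M_{S,H}$ be the convex hull of the functions $z\mapsto\exp(v^\top H^{-1}z)$, $v\in[-1,1]^{|S|}$.
Its elements take values in $[e^{-C_0},e^{C_0}]$.
Cancelling the factor $\exp(-z^\top H^{-1}z/2)$ in \eqref{eq:word} and normalizing, we get
\[
B=c_BF_B/G_{S,H},\qquad F_B,G_{S,H}\in\mathcal M_{S,H}.
\]
The denominator is common to all words with the given $(S,H)$, and $\|B\|_\infty\le\Delta_2$ implies $|c_B|\le\Delta_2e^{2C_0}$.

By the Taylor expansion of the exponential, each element of $\mathcal M_{S,H}$ is uniformly within $\delta\in(0,1]$ of a polynomial of degree at most $C\ln(e/\delta)$.
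These polynomials form a space of dimension at most $C\{\ln(e/\delta)\}^r$.
The volume bound for a ball in this space gives
\[
\ln N(\delta,\mathcal M_{S,H},\|\cdot\|_\infty)\le C\{\ln(e/\delta)\}^{r+1}.
\]
Let $\mathcal B$ be the deterministic class of all ratios $cF/G$ that are bounded by $\Delta_2$, where $|c|\le\Delta_2e^{2C_0}$ and $F,G\in\mathcal M_{S,H}$ for some $(S,H)$.
The ratio is Lipschitz in $(c,F,G)$, and there are at most $|\mathbb H|(d+1)^r$ pairs $(S,H)$.
Hence the entropy of $\mathcal B$ at radius $\delta$ is at most $C[\ln d+\{\ln(e/\delta)\}^{r+1}]$.

\emph{The sets $\cV$ and $\cG$.}
Put $x_0=1$ and $\mathcal L=\{\pm\Delta_3x_j\mid j=0\text{ or }\widehat\theta_j\ne0\}$.
On $\Omega$ we have $m(\cdot,\hth)\in\co(\mathcal L)$.
Therefore $\cT\subset\co(\cV)$, where
\[
\cV=2\mathcal L\cup2\cD\quad(\gamma=0),\qquad\cV=\{l(1+B)\mid l\in\mathcal L,\ B\in\cD\}\quad(\gamma=1).
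\]
Define $\cG$ in the same way, using all $j=0,\ldots,d$ and $\mathcal B$ in place of $\cD$.
Then \ref{B2} and \ref{B3} hold with $\Delta=\max\{\Delta_1,2\Delta_2,2\Delta_3,\Delta_3(1+\Delta_2)\}$ and
\[
\ln M(\delta)\le C\left[\ln d+\{\ln(e\Delta/\delta)\}^{r+1}\right].
\]

\emph{The widths.}
The words with a given $(S,H)$ are uniformly within $C/n$ of the space of ratios $F/G_{S,H}$, where $F$ is a polynomial of degree at most $C\ln n$.
Thus $\cD$ is within $C/n$ of a linear space of dimension at most $C\widehat q(\ln n)^r$.
The span of $\mathcal L$ has dimension at most $\widehat p$.
It follows that $w_{\widehat k}\le C/n$ for some
\[
\widehat k\le C\left\{\widehat p+\widehat p^{\,\gamma}\,\widehat q\,(\ln n)^r\right\}.
\]

Finally, use the scheme $L=0$, $\delta_0=\Delta/n$ and $t_0=C\ln n$, with $C$ so large that $s_1\le1/n$.
This is possible by the exponential moment condition.
With $\mathsf L=\ln d+(\ln n)^{r+1}$, we have $\Gamma_k(\delta_0)\le Ck\mathsf L$, $J(\delta_0)\le C\sqrt{\mathsf L}/n$ and $J(\Delta)\le C\sqrt{\mathsf L}$.
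Taking $k=\widehat k$ in \eqref{eq:Psi} gives $\Psi_n\le C(\ln n)^2\,\mathsf L\,\E[\widehat k]/n$, as claimed. \qed

\end{document}
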